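# Tight time–space tradeoffs for quantum-inspired classical algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for low-rank linear algebra run in polynomial time on logarithmically many qubits. Their dequantizations keep the polynomial time, but store a sketch whose size grows with the squared Frobenius norm $F$ of the input. We determine the cost of using less memory, up to a constant in the exponent. With sampling and query access and memory $S$, a matrix function of approximate degree $D$ has complexity $(F/S)^{\Theta(\log D)}$, up to factors polynomial in $F$. This holds in sufficiently large dimension, for $D$ up to a power of $F/S$, and for $S$ ranging from polylogarithmic to nearly $F$. The upper bound is a new algorithm, which needs only quasi-polynomially many queries in polylogarithmic space. The lower bound is unconditional and holds even if the memory is quantum. It applies to linear regression, Hamiltonian simulation, principal component analysis and recommendation systems. None of these can be dequantized with both polynomial time and memory $F^{0.99}$.

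## 1 Introduction

Since the work of Tang [1], quantum-inspired classical algorithms have been the standard benchmark for quantum linear algebra. Such an algorithm has sampling and query access to a matrix $A$, written $SQ(A)$. It can read entries and row norms, and it can draw indices with probability proportional to squared magnitude. Normalise $\|A\|\le 1$ and let $F$ bound $\|A\|_{\mathrm F}^2$. When the other parameters are fixed, many problems take $\widetilde O(\sqrt F)$ quantum queries [4] and $\widetilde O(F^2)$ calls to $SQ(A)$ [3].

Mande and Shao [5] began the study of lower bounds for these algorithms. They simulated $SQ$ access by a communication protocol and obtained bounds of $\widetilde\Omega(F)$. Chakrabarti, Herman, Kim and Ozgul [6] recently proved the optimal bound $\widetilde\Omega(F^2)$. Grønlund and Larsen [7] proved an exponential separation for sparse matrices of full rank, but for low rank the dequantization theorems [2, 3] leave only a polynomial gap.

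These comparisons ignore memory. The quantum algorithms work on $O(\log n)$ qubits, where $n$ is the dimension, whereas their dequantizations store on the order of $F$ indices or more. Can a classical algorithm match the time and the space of the quantum algorithm together?

To our knowledge, no published lower bound in the $SQ$ model depends on memory. The closest result is due to Zhao et al. [8], who prove exponential space separations for machines that receive a stream of random data samples. Their classical machines cannot query the data, and their superpolynomial sample bounds concern data that change over time. An $SQ$ algorithm has a fixed input and can revisit any entry whose indices it remembers.

### 1.1 Main results

Let $\mathcal M(n,F)$ be the set of real symmetric $n\times n$ matrices with $\|A\|\le1$ and $\|A\|_{\mathrm F}^2\le F$. An $(S,T)$-algorithm makes $O(T)$ classical calls to $SQ$ and keeps $S$ bits or qubits of memory (Definition 3). Let $\deg_\varepsilon(f)$ be the least degree of a polynomial within $\varepsilon$ of $f$ on $[-1,1]$. Logarithms are to base 2.

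**Theorem 1.** *There are constants $c,C>0$ such that the following holds. Let $f:[-1,1]\to[-1,1]$ be continuous, $0<\varepsilon<1/2$ and $1\le S\le F$. Consider estimating a given entry of $f(A)$ within $\varepsilon$, with probability $2/3$, for $A\in\mathcal M(n,F)$.*

*(a) Let $D=\deg_\varepsilon(f)$. If $C\le D\le (F/S)^c$ and $n\ge F^{C\log D}$, then every $(S,T)$-algorithm satisfies*
$$T\ \ge\ \frac1F\Big(\frac FS\Big)^{c\log D},\tag{1}$$
*even if $A$ is promised to have rank at most $F$.*

*(b) Let $D=\max\{2,\deg_{\varepsilon/2}(f)\}$ and $w=\log(nFD/\varepsilon)$. If $S\ge Cw^3$, there is a classical $(S,T)$-algorithm with*
$$T\ \le\ (F/\varepsilon)^C\,(wDF/S)^{C\log D}.$$

Table 1 gives the corresponding results for four of the problems studied in [5].

| Problem | Parameter | Calls with memory $S$ |
|---|---|---|
| Linear regression | condition number $\kappa$ | $(F/S)^{\Theta(\log\kappa)}$ |
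| Hamiltonian simulation | evolution time $\tau$ | $(F/S)^{\Theta(\log\tau)}$ |
| Principal component analysis | eigenvalue error $\varepsilon$ | $(F/S)^{\Omega(\log(1/\varepsilon))}$ |
| Recommendation systems | spectral gap $\Delta$ | $(F/S)^{\Omega(\log(1/\Delta))}$ |

*Table 1. Factors polynomial in $F$ are omitted. The ranges are as in Theorem 1, with the listed parameter in place of $D$ and with $\log n\le(F/S)^{O(1)}$. With unlimited memory, all four problems have polynomial complexity [2, 3].*

For example, take memory $F^{0.99}$ and let $\kappa$ be a small power of $F$. Then regression takes $F^{\Theta(\log F)}$ calls. With coherent access to the rows and row norms, it takes $\widetilde O(\kappa\sqrt F)$ queries and $O(\log n)$ qubits [4]. The tradeoff also identifies how much memory a polynomial-time dequantization needs.

**Corollary 2.** *Fix $\alpha>0$. For no function $h$ is there an algorithm for linear regression with memory $h(\kappa)F^{1-\alpha}\,\mathrm{polylog}(n)$ and $h(\kappa)\,\mathrm{poly}(F,\log n)$ calls to $SQ$. For $\alpha=0$ there is such an algorithm, and it is classical.*

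Since the lower bound allows quantum memory, it also limits quantum computers without QRAM. Zhao et al. [8] build coherent oracles from classical samples on few qubits, at a cost that grows with the dimension. By Corollary 2, length-squared sampling and entry queries cannot reduce the cost of regression on such a machine to $\mathrm{poly}(F,\kappa,\log n)$.

Our results concern the $SQ$ model of [2, 5], in which every sample is fresh. The lower bound does not cover an algorithm that can inspect a particular sampling data structure and replay a sample from a stored seed.

### 1.2 Summary of main ideas

The algorithm halves the degree recursively. A product of two matrix functions can be estimated from about $F$ sampled intermediate indices. We process these in about $F/S$ batches and recompute both factors for each batch. This follows the pattern of Savitch [9] and of Barnes, Buss, Ruzzo and Schieber [10]. Discarded samples cannot be recovered, so there is no fixed sketch to recurse on. Instead we prove a second-moment bound that survives the recursion.

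For the lower bound, we arrange the rows in $L$ layers and give each a hidden random unit vector in $\mathbb R^K$. Entries between neighbouring layers are inner products of these vectors. The two ends carry $z$ and $\theta z$, and a matrix function of degree about $L$ reveals the sign $\theta$. The proof that $\theta$ is hard to find has three steps.

- The memory is a one-way message from the past of the computation to its future. If the nonzero rows have random indices, this message can carry only $O(S)$ of them. So the sequence of queries has small width.
- Cutting time recursively arranges the queried rows in a tree with $h=O(\log T/\log(K/S))$ levels. Every root-to-leaf path contains far fewer than $K$ rows.
- We construct a measure-preserving transformation of the hidden vectors that reverses $\theta$ and almost preserves every answer. It spreads a reflection over the layers. Each halving of the available layers either descends one level of the tree or shrinks the remaining error by a power of $S/K$. Hence $2^{O(h)}$ layers suffice.

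The first step adapts the ex post facto pebbling argument of Dwork, Naor and Wee [12]. It uses random labels as in [13, 7] and the usual method of removing quantum advice [14]. The third step is the main new ingredient. Edmonds, Poon and Achlioptas [11] proved a tradeoff of similar shape for directed connectivity on pebble automata, but their argument does not concern $SQ$ algorithms.

### 1.3 Outline of the paper

Section 2 defines the model and a query game. Section 3 connects the two, and Section 4 proves a lower bound for the game. Section 5 derives the lower bounds for matrix problems. Section 6 gives the algorithm.

## 2 Preliminaries

### 2.1 The model

For a vector $b$, a call to $SQ(b)$ returns a requested entry, the norm $\|b\|$, or an independent index $i$ drawn with probability $|b_i|^2/\|b\|^2$. Sampling from a zero vector returns $\bot$. Access $SQ(A)$ consists of $SQ$ access to each row $A_{i*}$ and to the vector of row norms. Our matrices are symmetric, so this includes column access.

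**Definition 3.** An *$(S,T)$-algorithm* runs for $T$ steps and keeps $S\ge1$ qubits between steps. In each step it makes at most three calls to $SQ$, with classical questions and exact classical answers. Within a step it may perform any measurable computation, with unlimited scratch space. This computation may depend on the step number and on a read-only random string independent of the input. The algorithm is *classical* if it keeps $S$ bits.

Allowing three calls per step avoids a rounding convention for real answers. To *sample from* a vector $x$ means to output an index whose distribution is within total variation distance $1/10$ of $(|x_i|^2/\|x\|^2)_i$. If $\|y-x\|\le\eta\|x\|$, the distributions of $x$ and $y$ are within $2\eta$ [1]. So our sampling bounds also apply to building $SQ$ access to an accurate solution and drawing one sample from it.

### 2.2 The sign game

**Definition 4.** Let $L\ge3$. The *sign game* has a finite set $\mathcal V$ of interior vertices, each with a known layer $t(v)\in\{1,\dots,L-1\}$. It also has two terminals $o,o'$, in layers $0$ and $L$. Draw independent uniform unit vectors $z$ and $g_v$ ($v\in\mathcal V$) in $\mathbb R^K$, and a uniform sign $\theta$. Put $g_o=z$ and $g_{o'}=\theta z$.

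A query is a pair of distinct vertices whose layers differ by at most one. Its answer is the inner product of their vectors. A *strategy* is a deterministic measurable decision tree that outputs a sign.

A sequence of queries has *width at most $p$* if, for every $i$, at most $p$ interior vertices occur both in the first $i$ queries and in the remaining ones.

A strategy remembers all answers, and it need not decide in advance which vertices it will reuse.

### 2.3 Some background on random vectors

Let $G$ be the Gram matrix of $m$ independent uniform unit vectors in $\mathbb R^K$. By [16, Theorem 5.58], there is a constant $C_0$ such that, for $u\geq0$ with $m+u\le K$,
$$\Pr\big[\|G-I\|>C_0\sqrt{(m+u)/K}\,\big]\le2e^{-u}.\tag{2}$$

The projection $y$ of a uniform unit vector onto $k<K$ dimensions has density proportional to $(1-\|y\|^2)^{(K-k-2)/2}$. Now fix $k$ linearly independent vectors with Gram matrix $G$. By a linear change of variables, their inner products with a uniform unit vector have density
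$$c_{k,K}\,\frac{\det(G')^{(K-k-2)/2}}{\det(G)^{(K-k-1)/2}}\tag{3}$$
on $\{G'\succ0\}$, where $G'$ is the Gram matrix of all $k+1$ vectors.

## 3 The connection

A *template* is a real symmetric matrix $J$, indexed by $0,\dots,L$, that is tridiagonal apart from the corner entries $J_{0L}=J_{L0}$. Let $J^\theta$ be $J$ with its corner entries multiplied by $\theta$. Let $J^\circ$ be the submatrix on $1,\dots,L-1$. The template is known to the algorithm.

**Definition 5 (Layered matrix).** Let $K\ge L\ge3$ and $N=K^{\lceil\log L\rceil}$. Choose $z$, $\theta$ and the terminals as in Definition 4. Each interior layer has $N$ vertices, whose vectors $g_v$ form $N/K$ Haar-random orthonormal bases of $\mathbb R^K$. All bases are independent.

The indices of $A$ are $o$, $o'$ and the pairs $(t,a)$ with $1\le t<L$ and $1\le a\le N^2$. The vertices of layer $t$ are placed at distinct uniformly random indices $(t,a)$, which we call *valid*. Put $w_v=\sqrt{K/N}\,g_v$ at valid indices, $w_v=g_v$ at terminals, and $w_v=0$ elsewhere. Set
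$$A_{uv}=J_{t(u)t(v)}\langle w_u,w_v\rangle,$$
except that $A_{oo'}=A_{o'o}=J_{0L}$.

For $y\in\mathbb R^K$, let $\psi_t(y)=\sum_{v:\,t(v)=t}\langle w_v,y\rangle e_v$, and write $\psi_t=\psi_t(z)$. In particular $\psi_0=e_o$ and $\psi_L=\theta e_{o'}$.

**Lemma 6.** *The vectors $\psi_0,\dots,\psi_L$ are orthonormal, and $A$ acts on them as $J^\theta$. Moreover, $A$ is orthogonally similar to $J^\theta\oplus(J^\circ)^{\oplus(K-1)}\oplus0$. In particular, $\operatorname{rank}A\le KL$ and $\|A\|=\|J^\theta\|$.*

*Proof.* In each interior layer $t$ we have $\sum_v w_vw_v^{\mathsf T}=I$. Hence $y\mapsto\psi_t(y)$ is an isometry, and $A\psi_t(y)=\sum_{t'}J_{t't}\psi_{t'}(y)$. Directly, $A\psi_0=J_{00}\psi_0+J_{10}\psi_1+\theta J_{0L}\psi_L$, and similarly for $\psi_L$. If $y\perp z$, then $\psi_0(y)=\psi_L(y)=0$. So each vector in an orthonormal basis of $z^\perp$ gives a copy of $J^\circ$. Every column of $A$ lies in the span of the vectors considered. ∎

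**Theorem 7.** *Let $M=700KT$ and assume $M^5\le N$. Suppose an $(S,T)$-algorithm finds $\theta$ from $SQ(A)$ with probability at least $2/3$. Then some sign game with $|\mathcal V|\le LM$ has a strategy with at most $M$ queries that, with probability at least $0.6$, outputs $\theta$ and has width at most $6S$.*

*Proof.* **Implementing the calls.** Give each interior layer an infinite tape of independent uniform vertices. A *draw* reads the next vertex on a tape.

An entry of $A$ needs at most one inner product. The squared norm of row $u$ within an interior layer $t$ is $J_{t(u)t}^2\|w_u\|^2$. Thus one inner product, with a terminal, suffices to find the squared norm of a row within every layer.

To sample from row $u$, choose a layer using these weights. If it is a terminal layer, return the terminal. Otherwise, repeatedly draw a vertex $v$ from it and accept with probability $\langle g_u,g_v\rangle^2$. Each trial succeeds with probability exactly $1/K$.

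To sample a row, choose an ordered pair of layers $(t,t')$ according to the squared Frobenius norm of its block. This is $KJ_{tt'}^2$ for two interior layers and $J_{tt'}^2$ otherwise. If $t$ is a terminal layer, return the terminal. If both layers are interior, return a draw from layer $t$. In the remaining case, use rejection sampling in layer $t$ against the terminal in layer $t'$. The norm $\|A\|_{\mathrm F}$ depends only on $J$ and $K$.

This implements $SQ(A)$ exactly, with at most $7K$ draws and inner products per step in expectation. Each of the following events therefore has probability at most $0.01$.

- **(E1)** More than $M$ draws and inner products are used in total. This bound is Markov's inequality.
- **(E2)** Two of the first $M$ entries of some tape belong to the same basis. This has probability at most $LM^2K/N\le1/M$.

**Using the memory bound.** Consider the part of the computation after step $a$. It *guesses* a valid index if it names that index in a call before receiving it as a sample within this part.

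First start this part in a fixed memory state, and condition on $\theta$ and all vectors. Reveal the placement of vertices only as indices are named or returned. At most $9T$ indices are revealed, so a newly named index is valid with conditional probability at most $N/(N^2-9T)\le2/N$. At most $6T$ indices are named. Hence the probability of guessing at least $k$ distinct indices is at most
$$(12T/N)^k\le(200T)^{-k}.\tag{4}$$

The actual memory state $\rho$ depends on the input. Given the input and the read-only string, the probability of an event after step $a$ is $\operatorname{tr}(E\rho)$ for some $E\succeq0$. This is at most $\operatorname{tr}E$, the sum of the probabilities of the event over the $2^S$ computational basis states. Averaging over the input, we lose a factor of at most $2^S$ in (4). So each of the following events also has probability at most $0.01$.

- **(E3)** The whole computation guesses an index. Here the initial state is fixed, and we use (4) with $k=1$.
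- **(E4)** For some $a$, the part after step $a$ guesses at least $S$ indices. This has probability at most $T2^S(200T)^{-S}$.

**Obtaining a strategy.** A classical simulator with unlimited memory can track the algorithm's conditional state, using independent coins to produce measurement outcomes. With probability greater than $0.6$, the output is $\theta$ and none of (E1)–(E4) occurs. Fix the placement, the tapes and all coins so that this remains true over the choice of $\theta$ and the vectors. For this choice, (E2) does not occur.

Let $\mathcal V$ consist of the first $M$ entries of each tape. These belong to different bases, so their vectors are independent and uniform. The simulation, stopped if (E1) or (E3) occurs, is a strategy for the sign game.

Suppose none of the four events occurs, and cut the query sequence just after a query made in step $a$. Let $v$ be an interior vertex that occurs on both sides. It was drawn before the cut and is never drawn again. Its later occurrence must therefore come from a call that names it. Step $a$ names at most six indices. If a later step names $v$, then the part after step $a$ has guessed it. The width is thus at most $6+(S-1)\le6S$. ∎

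## 4 A lower bound for the sign game

**Theorem 8.** *There is a constant $L_0$ such that the following holds. Let $p\ge2$ and $\Lambda=K/p$. Assume that*
$$L_0\le L\le\Lambda,\qquad K\le M\le\Lambda^{(\log L)/42},\qquad|\mathcal V|\le LM.$$
*Then, for every strategy with at most $M$ queries, the probability that it outputs $\theta$ and has width at most $p$ is at most $0.55$.*

A *bag tree* is a rooted tree whose nodes $x$ carry disjoint sets $\mathcal B_x$ of interior vertices. Let $U_x$ consist of $o$ and all bags on the path from the root to $x$. Two vertices are *comparable* if they lie in a common $U_x$. Write $G_U$ for the Gram matrix of $(g_u)_{u\in U}$.

**Lemma 9.** *Let $B,p\ge2$ be integers, and let $Q$ be a sequence of at most $B^{h-1}$ queries of width at most $p$. The interior vertices of $Q$ can be placed in a bag tree with at most $h$ levels, so that $|U_x|\le hBp$ for all $x$ and interior vertices queried together are comparable.*

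*Proof.* Split $Q$ recursively into at most $B$ nearly equal intervals, down to single queries. Assign each vertex to the smallest interval containing all its occurrences. A leaf receives at most two vertices. A vertex assigned to an internal node occurs on both sides of a boundary between its children, so that node receives at most $(B-1)p$ vertices. If two vertices are queried together, their intervals both contain that query and are therefore nested. ∎

An orthogonal map is *supported on* a vertex set $U$ if it is the identity on the orthogonal complement of $\operatorname{span}U:=\operatorname{span}\{g_u:u\in U\}$. It *fixes* $H$ if it fixes $g_u$ for all $u\in H$. The next lemma changes such a map slightly so that it fixes more vertices.

**Lemma 10.** *Let $H\subseteq U$ and $Z\cap U=\emptyset$, and suppose the vectors of $U\cup Z$ are linearly independent. Let $O$ be orthogonal, supported on $U$, and fix $H$. There is an orthogonal $O_1$ that is supported on $U\cup Z$, fixes $H\cup Z$, and satisfies $\|O_1-I\|=\|O-I\|$. It is a measurable function of $O$ and these vectors. If $\|G_{U\cup Z}-I\|\le\beta\le1/2$, then*
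$$\|O_1-O\|\le8\beta\,\|O-I\|.$$

*Proof.* Let $E=\operatorname{span}U\cap(\operatorname{span}H)^\perp$, with inclusion $\iota:E\to\mathbb R^K$. The map $O$ preserves $E$ and is the identity on $E^\perp$. So $O=I+\iota X\iota^*$, where $X=(O-I)|_E$.

Let $P$ be the orthogonal projection onto $\operatorname{span}(H\cup Z)$. By linear independence, $(I-P)\iota$ is injective. Let $R$ be the isometry in its polar decomposition, and put $O_1=I+RXR^*$. This map is orthogonal, and $\|O_1-I\|=\|X\|$. The range of $R$ lies in $\operatorname{span}(U\cup Z)$ and is orthogonal to $\operatorname{span}(H\cup Z)$. This gives the claims about support and fixed vectors.

For the estimate, take unit vectors $e=\sum_{u\in U}a_ug_u\in E$ and $y=\sum_{v\in H\cup Z}b_vg_v$. Both coefficient vectors have norm at most $(1-\beta)^{-1/2}$. Since $e\perp\operatorname{span}H$, only the $U\times Z$ block of the Gram matrix contributes to $\langle e,y\rangle$. Therefore $\|P\iota\|\le\beta/(1-\beta)\le2\beta$.

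The singular values of $(I-P)\iota$ thus lie in $[1-2\beta,1]$, so $\|R-(I-P)\iota\|\le2\beta$. It follows that $\|R-\iota\|\le4\beta$, and hence $\|RXR^*-\iota X\iota^*\|\le8\beta\|X\|$. ∎

Call two interior vertices *close* if they are comparable and their layers differ by at most one. Call the vectors *$\beta$-good* if $\|G_{U_x}-I\|\le\beta$ for every node $x$.

**Lemma 11.** *Fix a bag tree with at most $h$ levels and $|U_x|\le K$ for all $x$. Let $j\geq0$ be an integer with $L-1\ge2^{h+j}$. There is a measure-preserving transformation $g\mapsto g'$ of the vectors, leaving $z$ unchanged, with the following property. If $g$ is $\beta$-good, $\beta\le1/2$ and $\epsilon=2(8\beta)^j$, then:*

1. *$|\langle g'_u,g'_v\rangle-\langle g_u,g_v\rangle|\le\epsilon$ for every close pair;*
2. *$g'_v=g_v$ in layer $1$;*
3. *$|\langle g'_v,z\rangle+\langle g_v,z\rangle|\le\epsilon$ in layer $L-1$.*

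*Proof.* Almost surely, the vectors of each $U_x$ are linearly independent. Let $U_x^-=U_x\setminus\mathcal B_x$, and let $\mathcal D_x$ be the union of the bags in the subtree of $x$. For a vertex set $Y$ and an interval $W$ of layers, let $Y[W]$ be the vertices of $Y$ in those layers. The *predecessors* of $v\in\mathcal B_x$ are the vertices of $U_x^-$ and the vertices of $\mathcal B_x$ in earlier layers.

We define a recursive procedure $\mathrm{Turn}(x,W,i,O)$. Its input must satisfy three conditions.

- $|W|\ge2^{k+i}$, where $k$ is the number of levels in the subtree of $x$.
- $O$ is orthogonal, is supported on $U:=U_x^-\cup\{v\in\mathcal B_x:t(v)<\min W\}$, and depends only on the vectors of $U$.
- $O$ fixes $H:=U_x^-[W]$.

It outputs vectors $\hat g_v$ for $v\in\mathcal D_x[W]$, and we set $\hat g_v=g_v$ for $v\in H$. With $e=(8\beta)^i\|O-I\|$, we prove the following by induction.

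- **(a)** For $v\in\mathcal D_x[W]$ we have $\hat g_v=O_vg_v$, where $O_v$ is orthogonal and depends only on the vectors of the predecessors of $v$.
- **(b)** In the first layer of $W$ we have $\hat g_v=g_v$. If $g$ is $\beta$-good, then $\|\hat g_v-Og_v\|\le e$ in the last layer.
- **(c)** If $g$ is $\beta$-good, inner products of close pairs in $\mathcal D_x[W]\cup H$ change by at most $e$.

For $i=0$, take $\hat g=g$. All three claims hold.

For $i\ge1$, split $W$ into consecutive intervals $W_1,W_2$, each of length at least $2^{k+i-1}$. Apply Lemma 10 with $Z=\mathcal B_x[W_1]$ to obtain $O_1$, and put $O_2=O_1^{-1}O$. The procedure has two parts.

- On $W_1$, leave the vectors of $Z$ unchanged and run $\mathrm{Turn}(y,W_1,i,O_1)$ for every child $y$ of $x$.
- On $W_2$, run $\mathrm{Turn}(x,W_2,i-1,O_2)$ and multiply all its outputs by $O_1$.

The calls on $W_1$ are admissible because $U\cup Z\subseteq U_y^-$ and $U_y^-[W_1]\subseteq H\cup Z$. The call on $W_2$ is admissible because $O_2$ is supported on $U\cup Z$, depends only on those vectors, and fixes $H$. Every vertex of $U\cup Z$ is a predecessor of every vertex of $\mathcal D_x[W_2]$, so (a) follows.

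If $g$ is $\beta$-good, then $\|O_1-I\|=\|O-I\|$ and $\|O_2-I\|\le8\beta\|O-I\|$. Every recursive call therefore has error at most $e$. Claim (b) follows from $O_1O_2=O$.

For (c) there are three cases. A close pair within $W_1$ either lies in $U_x$, where nothing changes, or is covered by the call for a single child. A close pair within $W_2$ is covered by the second call, because $O_1$ is orthogonal and fixes $H$. Finally, let $u$ be in the last layer of $W_1$ and $v$ in the first layer of $W_2$. Then
$$\|\hat g_u-O_1g_u\|\le e\qquad\text{and}\qquad\hat g_v=O_1g_v.$$
For vertices of $H\cup Z$ this holds because $O_1$ fixes them, and for the others it follows from (b). So the inner product changes by at most $e$. This completes the induction.

Let $g'$ be the output of $\mathrm{Turn}(\text{root},\{1,\dots,L-1\},j,I-2zz^{\mathsf T})$. Claims 1–3 follow from (b) and (c).

Finally, order the vertices so that predecessors come first. By (a), $g'_v$ is uniform conditional on all earlier original vectors, and those determine all earlier transformed vectors. Hence the transformed vectors are independent and uniform. ∎

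The transformation depends on the query sequence and preserves answers only approximately. To handle adaptive strategies with exact answers, we compare both signs with one noisy table of answers.

*Proof of Theorem 8.* Deleting repeated queries does not increase the width, so assume there are none. Let $r=\log M/\log\Lambda$, so that $1\le r\le(\log L)/42$. Set
$$B=\lceil\sqrt\Lambda\rceil,\quad h=\lceil2r\rceil+1,\quad m=hBp,\quad\delta=\tfrac1{16}\Lambda^{-1/5},\quad j=\lceil36r\rceil,\quad\eta=M^{-5}.$$
For $L_0$ large enough,
$$B^{h-1}\ge M,\qquad2^{h+j}\le2^{41r}\le L-1,\qquad2(16\delta)^j\le M^{-7},\qquad m\le K/2.$$

Let $\mathcal E$ be the event that $\|G_U-I\|\le\delta$ for every $U\subseteq\mathcal V\cup\{o\}$ of size at most $m$. Apply (2) with $u=m\ln(LM+1)+6$ and take a union bound. Since $L\le\Lambda$, we have $(m+u)/K=O(\Lambda^{-1/2}\log^3\Lambda)=o(\delta^2)$. Thus $\Pr[\mathcal E]\ge0.99$.

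Let $Y^\sigma(g)$ be the table of answers to all possible queries when $\theta=\sigma$. Let $\widetilde Y$ be $Y^+$ with independent noise, uniform in $[-\eta-M^{-7},\eta+M^{-7}]$, added to each answer. Fix a sequence $Q$ of at most $M$ distinct queries of width at most $p$. We claim that, for each sign $\sigma$ and every measurable $\mathcal Y\subseteq\mathbb R^Q$,
$$\Pr[\mathcal E,\ Y^\sigma_Q\in\mathcal Y]\le e^{5/M}\Pr[\widetilde Y_Q\in\mathcal Y].\tag{5}$$

**Adding noise.** Take the bag tree of Lemma 9. Let $X$ list the inner products of all comparable pairs of distinct vertices, including the pairs that contain $o$. Then $Y^\sigma_Q$ consists of distinct coordinates of $X$, with fixed signs. Let $\Gamma_\beta$ be the set of values of $X$ for which $\|G_{U_x}-I\|\le\beta$ for every $x$.

Order the vertices from the root downwards, starting with $o$. The earlier vertices comparable with a given vertex all lie with it in one set $U_x$. So the density $\varphi$ of $X$ is a product of at most $2M$ factors of the form (3).

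Let $\chi\in\Gamma_\delta$ and $\|\xi\|_\infty\le\eta$. Passing from $\chi$ to $\chi+\xi$ changes each Gram matrix in this product by at most $m\eta\le\delta$ in norm. Hence $\chi+\xi\in\Gamma_{2\delta}$, all eigenvalues stay above $1/2$, and each $\ln\det$ changes by at most $2m^2\eta$. Therefore
$$|\ln\varphi(\chi+\xi)-\ln\varphi(\chi)|\le4MKm^2\eta\le4/M.$$
Integrate $\varphi(\chi)\le e^{4/M}\varphi(\chi+\xi)$ over those $\chi\in\Gamma_\delta$ whose answers lie in $\mathcal Y$. Change variables to $\chi+\xi$ and average over uniform $\xi$. This gives
$$\Pr[\mathcal E,\ Y^\sigma_Q\in\mathcal Y]\le e^{4/M}\Pr[X\in\Gamma_{2\delta},\ Y^\sigma_Q+\zeta\in\mathcal Y],\tag{6}$$
where $\zeta$ is independent and uniform in $[-\eta,\eta]^Q$.

**Reversing the sign.** If $\sigma=+1$, put $g'=g$. If $\sigma=-1$, take $g'$ from Lemma 11 with $\beta=2\delta$. Whenever $X\in\Gamma_{2\delta}$,
$$\|Y^\sigma_Q(g)-Y^+_Q(g')\|_\infty\le M^{-7}.$$
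The cube of radius $\eta$ around $Y^\sigma_Q(g)$ then lies inside the cube of radius $\eta+M^{-7}$ around $Y^+_Q(g')$. The ratio of their volumes is at most $(1+M^{-2})^M\le e^{1/M}$. Since $g'$ has the same law as $g$, (6) implies (5).

**Summing over executions.** Let $\mathcal Y_{Q,\sigma}$ be the set of answer vectors on which the strategy asks exactly $Q$ and outputs $\sigma$. For any table of answers, at most one pair $(Q,\sigma)$ occurs. Summing (5) over sequences of width at most $p$, the probability in the theorem is at most
$$0.01+\frac{e^{5/M}}2\sum_{Q,\sigma}\Pr[\widetilde Y_Q\in\mathcal Y_{Q,\sigma}]\le0.01+\frac{e^{5/M}}2\le0.55.\qquad∎$$

## 5 Lower bounds for quantum-inspired classical algorithms

We may assume $L_0\ge700$.

**Proposition 12.** *Let $L_0\le L\le(F/S)^{1/4}$ and $K=\lfloor F/L\rfloor$. For every template, an $(S,T)$-algorithm that finds $\theta$ with probability $2/3$ has*
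$$T\ge F^{-1}(F/S)^{(\log L)/84}.$$

*Proof.* With $p=6S$ we have $\Lambda\ge F/(12LS)\ge(F/S)^{1/2}\ge L$. Suppose that $M=700KT$ is at most $\Lambda^{(\log L)/42}$. Then $M^5\le N$, and Theorems 7 and 8 contradict each other. The bound follows because $700K\le F$. ∎

Every template below has $\|J^\theta\|\le1$. By Lemma 6, the layered matrix then has rank and squared Frobenius norm at most $F$. Its dimension is at most $F^{3\log L}$, and we can increase it by adding zeros. Repeating an algorithm a constant number of times and counting outcomes changes $S$ and $T$ by constant factors.

To prove (1) with a given parameter in place of $D$, it therefore suffices to recover $\theta$ from a constant number of outputs, with $L$ of the order of a fixed power of that parameter. The propositions below are understood in the range of Theorem 1(a).

**Problem (Matrix functions).** Given $SQ(A)$ and indices $i,j$, estimate $f(A)_{ij}$ within $\varepsilon$.

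Montanaro and Shao [15] showed that approximate degree is witnessed by a corner entry of a function of a tridiagonal matrix. We include a short proof of the form we need.

*Proof of Theorem 1(a).* Let $L=D$. Let $P$ be the best approximation to $f$ of degree less than $L$, with error $E>\varepsilon$. By the alternation theorem, there are points $x_0<\dots<x_L$ in $[-1,1]$ at which $f-P$ alternates between $E$ and $-E$.

Let $\mu$ be the probability measure on these points with $\mu_i\propto\prod_{k\ne i}|x_i-x_k|^{-1}$. The $L$-th divided difference of a polynomial of degree less than $L$ vanishes. So the function $x_i\mapsto(-1)^i$ is orthogonal in $L^2(\mu)$ to all such polynomials. Up to sign, it is therefore the last of the orthonormal polynomials $p_0=1,p_1,\dots,p_L$.

Let $J$ represent multiplication by $x$ in this basis. It is tridiagonal, $\|J\|\le1$, and $|f(J)_{L0}|=|\langle p_L,f-P\rangle_\mu|=E$. By Lemma 6, $f(A)_{o'o}=\theta f(J)_{L0}$. An estimate within $\varepsilon$ reveals $\theta$. ∎

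**Problem (Linear regression).** Let $A\in\mathcal M(n,F)$ have all nonzero singular values at least $1/\kappa$, and let $b$ be a unit vector in its column space. Given $SQ(A)$ and $SQ(b)$, sample from $A^+b$.

With unlimited memory, $\widetilde O(F^2)\,\mathrm{poly}(\kappa)$ calls suffice [3].

**Proposition 13.** *Linear regression satisfies (1) with $\kappa$ in place of $D$. This holds even if $A$ is positive semidefinite and $b$ is a fixed vector with two nonzero entries.*

*Proof.* Take $L=\lfloor\sqrt\kappa\rfloor-2$. Let $J$ be tridiagonal, with diagonal entries $1/2$ and off-diagonal entries $-1/4$. Its eigenvalues are $\sin^2\frac{k\pi}{2(L+2)}$ for $1\le k\le L+1$, and they lie in $[1/\kappa,1]$. By interlacing, so do those of $J^\circ$.

Let $b=(e_o+e_{o'})/\sqrt2=(\psi_0+\theta\psi_L)/\sqrt2$. Direct substitution gives
$$A^+b\propto\sum_t\psi_t\quad(\theta=+1),\qquad A^+b\propto\sum_t(L-2t)\psi_t\quad(\theta=-1).$$
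An exact sample has its layer in $[L/4,3L/4]$ with probability $1/2+O(1/L)$ in the first case and $1/8+O(1/L)$ in the second. Error $1/10$ leaves a constant gap, so a constant number of samples reveals $\theta$. ∎

**Problem (Hamiltonian simulation).** Given $SQ(A)$ and $SQ(b)$, where $A\in\mathcal M(n,F)$ and $b$ is a real unit vector, sample from $e^{\mathrm iA\tau}b$.

With unlimited memory, $\widetilde O(F^2)\,\mathrm{poly}(\tau)$ calls suffice [3].

**Proposition 14.** *Hamiltonian simulation satisfies (1) with $\tau$ in place of $D$.*

*Proof.* Let $L=4\lfloor\tau/\pi\rfloor$. Use the state-transfer chain of [17], whose only nonzero entries are
$$J_{t,t+1}=J_{t+1,t}=\frac{\pi}{4\tau}\sqrt{(t+1)(L-t)}.$$
This is the restriction of $\frac\pi{4\tau}\sum_{k=1}^LX_k$ to the symmetric subspace of $L$ qubits, where $X_k$ is a Pauli operator. So $\|J\|\le1$, and $e^{\mathrm iJ\tau}$ is the restriction of $(e^{\mathrm i\pi X/4})^{\otimes L}$.

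For $b=(e_o+e_{o'})/\sqrt2$, the coefficient of $\psi_t$ in $e^{\mathrm iA\tau}b$ is
$$2^{-(L+1)/2}\binom Lt^{1/2}\,\mathrm i^t\big(1+\theta(-1)^t\big).$$
The parity of the layer of an exact sample determines $\theta$. ∎

**Problem (Principal component analysis).** Given $SQ(A)$, estimate the largest singular value of $A$ within $\varepsilon$.

**Problem (Recommendation systems).** Let $A_{\ge\sigma}$ be the part of $A$ with singular values at least $\sigma$, and suppose no singular value is within $\Delta$ of $\sigma$. Given $SQ(A)$, $\sigma$ and $i$, sample from row $i$ of $A_{\ge\sigma}$.

With unlimited memory both problems have polynomial complexity, provided in the second case that the requested row is not too small [2].

**Proposition 15.** *These problems satisfy (1) with $1/\varepsilon$ and $1/\Delta$, respectively, in place of $D$.*

*Proof.* Let $J$ have diagonal entries $1/2$, and let its neighbouring and corner entries be $1/4$. Put $L'=L+1$. The eigenvalues of $J^+$, $J^-$ and $J^\circ$ are, respectively,
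$$\cos^2\frac{k\pi}{L'}\ \ (0\le k\le L),\qquad\cos^2\frac{(k+1/2)\pi}{L'}\ \ (0\le k\le L),\qquad\cos^2\frac{k\pi}{2L}\ \ (1\le k<L).$$
Thus $\|A\|=1$ if $\theta=+1$, and $\|A\|\le1-1/L'^2$ otherwise. Taking $L$ to be a small constant times $\varepsilon^{-1/2}$ proves the first claim.

For the second claim, let $\sigma=\cos^2(3\pi/(4L'))$. All eigenvalues are $\Omega(L^{-2})$ away from $\sigma$, so we may take $L=\Theta(\Delta^{-1/2})$. Row $o$ of $A_{\ge\sigma}$ has norm $\Theta(L^{-1/2})$. It is proportional to $\sum_t\psi_t$ if $\theta=+1$, and to $\sum_t\cos(\pi t/L')\psi_t$ otherwise. Up to $O(1/L)$, the layers in $[L/4,3L/4]$ have probability $1/2$ and $1/2-1/\pi$, respectively. Error $1/10$ again leaves a constant gap. ∎

## 6 A matching classical algorithm

**Theorem 16.** *Let $A\in\mathcal M(n,F)$, and let $b$ be a real unit vector. Let $P$ be a complex polynomial of degree at most $D$, where $D\ge2$, with $|P|\le1$ on $[-1,1]$. Let $1\le s\le F$ be an integer, $0<\varepsilon<1/2$ and $w=\log(nFD/\varepsilon)$. Given $SQ(A)$ and $SQ(b)$, a classical algorithm with*
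$$S=O(sw^3),\qquad T=\mathrm{poly}(F,D,1/\varepsilon)\cdot O(D^4F/s)^{\lceil\log D\rceil}$$
*estimates any given coordinate of $P(A)b$ within $\varepsilon$, with probability $2/3$. If $\|P(A)b\|\ge\varepsilon$, it can also sample from $P(A)b$.*

*Proof.* For a random vector $y$, write $\|y\|_2=(\mathbb E\|y\|^2)^{1/2}$. Put
$$\ell=\lceil\log D\rceil,\qquad\lambda=1+F/s,\qquad V=2D^4,\qquad R=\lceil18V\lambda\rceil.$$

**The estimator.** Let $q_l=\|A_{l*}\|^2/\|A\|_{\mathrm F}^2$. Draw $l_1,\dots,l_s$ independently from $q$, and put $\Pi=\frac1s\sum_{a}e_{l_a}e_{l_a}^{\mathsf T}/q_{l_a}$. As in approximate matrix multiplication [19], every fixed $y$ satisfies
$$\mathbb E\,A\Pi y=Ay,\qquad\|A\Pi y\|_2^2\le\|Ay\|^2+\frac Fs\|y\|^2\le\lambda\|y\|^2.\tag{7}$$

Let $\mathsf T_k$ be the $k$-th Chebyshev polynomial, $\alpha_k=\mathsf T_k(0)$ and $\phi_k=\mathsf T_k-\alpha_k$. Markov's polynomial inequality gives $|\phi_k(t)|\le k^2|t|$ on $[-1,1]$. For $1\le k\le D$ we construct random matrices $\Phi_k$ such that
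$$\mathbb E\,\Phi_k=\phi_k(A),\qquad\|\Phi_kx\|_2^2\le V\|Ax\|^2\quad\text{for all }x.\tag{8}$$

Take $\Phi_1=A$. For $k\ge2$, let $a=\lceil k/2\rceil$ and $a'=\lfloor k/2\rfloor$. Let $\Phi_k$ be the average of $R$ independent copies of
$$Y=2\Phi_a\Pi\Phi_{a'}+2\alpha_a\Phi_{a'}+2\alpha_{a'}\Phi_a-(a-a')A,$$
where all random factors are independent. The identity $\mathsf T_k=2\mathsf T_a\mathsf T_{a'}-\mathsf T_{a-a'}$ gives $\mathbb EY=\phi_k(A)$. By (7) and induction,
$$\|Yx\|_2\le\big(2V\sqrt\lambda+4\sqrt V+1\big)\|Ax\|\le3V\sqrt\lambda\,\|Ax\|.$$
Hence $\|\Phi_kx\|_2^2\le(D^4+9V^2\lambda/R)\|Ax\|^2\le V\|Ax\|^2$, which proves (8).

Write $P=P(0)+\sum_{k=1}^Dc_k\phi_k$, where $|c_k|\le2$. Draw $l$ with probability $b_l^2$. Then $\mathbb E[e_l/b_l]=b$ and $\|Ae_l/b_l\|_2^2\le F$. Average $O(D^2VF/\eta^2)$ independent copies of $\sum_kc_k\Phi_ke_l/b_l$ and add $P(0)b$. The result $\hat x$ satisfies $\|\hat x-P(A)b\|_2\le\eta/2$. We take $\eta=\varepsilon/100$.

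**Evaluation.** A recursive call receives an $s$-sparse vector $x$ and at most $s$ target indices. It returns the target coordinates of a fresh copy of $\Phi_kx$.

To evaluate the product term, first sample $\Pi$. Then compute $y=\Phi_{a'}x$ on the sampled indices, and finally compute $\Phi_a(\Pi y)$ on the targets. The $R$ copies are processed one at a time. We represent $\Pi y$ by the sampled indices and the corresponding coordinates of $y$.

A base call takes at most $s^2$ steps. Each step reads an entry and the norms that determine $q_l$, and updates an accumulator. For the initial input $e_l/b_l$, it reads $b_l$ instead of the norms. One evaluation therefore takes $O(s^2(5R)^\ell)$ steps and stores $O(s\ell)$ indices, counters and accumulators.

**Precision.** Round each accumulator update to a multiple of $2^{-\omega}$. The value computed at a target does not depend on the other targets. So the rounded procedure defines a random vector $\widetilde\Phi_k(x)\in\mathbb R^n$, of which we compute a few coordinates.

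Let $\epsilon_d$ be the supremum of $\|\widetilde\Phi_k(x)-\Phi_kx\|_2$ over all inputs $x$ and all $k\le\min\{2^d,D\}$. By (7), (8) and independence,
$$\epsilon_0\le s\sqrt n\,2^{-\omega},\qquad\epsilon_d\le\big(7+2\sqrt{V\lambda}\big)\epsilon_{d-1}+4R\sqrt n\,2^{-\omega}.$$
So some $\omega=O(w^2)$ makes the total rounding error, including that of the final average, at most $\eta/2$.

By the same estimates, $1+\|Ax\|_2$ grows by at most a factor $\mathrm{poly}(F,D)$ from a call to its subcalls. Also, a single term of $A\Pi y$ has $\|\cdot\|_2$ at most $\sqrt F\|y\|_2$. Thus every partial sum has $\|\cdot\|_2$ at most $(FD)^{O(\ell)}$. By Markov's inequality and a union bound, words of $O(w^2)$ bits overflow with total probability at most $0.01$. This gives $S=O(sw^3)$. The estimation claim now follows from Markov's inequality.

**Sampling.** Let $x=P(A)b$, $\mu_i=(b_i^2+q_i)/2$ and $Z=4D^4F$. Since $|P(t)-P(0)|\le D^2|t|$ on $[-1,1]$,
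$$|x_i|^2\le\big(|b_i|+D^2\|A_{i*}\|\big)^2\le Z\mu_i.$$
Draw $i$ from $\mu$ and compute a fresh estimate of $x_i$. Project it onto the disc of radius $\sqrt{Z\mu_i}$, which cannot increase its error, and call the result $\tilde x_i$. Accept $i$ with probability $|\tilde x_i|^2/(Z\mu_i)$.

An accepted index has the length-squared distribution of the vector $y$ with $y_i=(\mathbb E|\tilde x_i|^2)^{1/2}$. By the triangle inequality, $\sum_i(y_i-|x_i|)^2\le\eta^2$. So this distribution is within $2\eta/\|x\|\le0.02$ of the target. Each trial succeeds with probability $\|y\|^2/Z=\Omega(\varepsilon^2/Z)$. Stopping after $O(Z/\varepsilon^2)$ trials adds error at most $0.01$. ∎

Theorem 1(b) follows by approximating $f/2$, taking $b$ to be a basis vector and choosing $s=\Theta(S/w^3)$.

For the upper bounds in Table 1 we use two standard approximations, both bounded by 1 on $[-1,1]$ [4].

- An odd polynomial of degree $O(\kappa\log(\kappa/\eta))$ approximates $1/(2\kappa t)$ within $\eta$ on $1/\kappa\le|t|\le1$. For regression, take $\eta=1/(1000\kappa)$ and $\varepsilon=1/(4\kappa)$.
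- A polynomial of degree $O(\tau+\log(1/\eta))$ approximates $e^{\mathrm i\tau t}$ within $\eta$ on $[-1,1]$. For Hamiltonian simulation, take $\eta=1/1000$ and $\varepsilon=1/4$.

In both cases the total sampling error stays below $1/10$.

*Proof of Corollary 2.* We may assume $\alpha<1$. Fix a large $\kappa$, take $n=\lceil F^{C\log\kappa}\rceil$, and let $F\to\infty$. Eventually $F/S\ge F^{\alpha/2}$, so Proposition 13 gives $T\ge F^{(c\alpha/2)\log\kappa-1}$. This exceeds any given polynomial in $F$ if $\kappa$ was chosen large enough. For $\alpha=0$, use Theorem 16 with $s=\lfloor F\rfloor$, noting that we may assume $F\le n$. ∎

## 7 Conclusions and open problems

We determined how the cost of matrix functions under $SQ$ access depends on memory, up to a constant in the exponent. Polylogarithmic memory suffices for quasi-polynomial complexity. Polynomial complexity needs memory $F^{1-o(1)}$, whether that memory is classical or quantum. Three questions remain.

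1. Our algorithm has exponent $\lceil\log D\rceil$, while our lower bound gives a small multiple of $\log D$ that we did not optimise. Is the true exponent $(1+o(1))\log D$?

2. What happens if the algorithm can read the sampling trees of [18]? It can then regenerate a sketch from a short seed. A superpolynomial bound in that model appears to require new lower bounds for general branching programs.

3. Theorem 16 extends to rectangular matrices by symmetric dilation when both $SQ(A)$ and $SQ(A^{\mathsf T})$ are available. Does the same upper bound hold with $SQ(A)$ alone?
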